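# The Length of Subgradients of Some Operator Norms

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A subgradient of an operator norm is a convex combination of rank one matrices formed from norming vectors. The largest number of terms which can be needed is found asymptotically for real $n\times n$ matrices acting from $l_p$ to $l_q$, with $p$ and $q$ fixed. If $p=1$, $q=\infty$, or $p=q=2$, it is $n$. In the remaining cases it is asymptotic to $n^2/2$ when one of $p,q$ equals 2, and to $n^2$, the bound given by Carathéodory's theorem, when neither does. Related bounds are obtained for rectangular matrices and for optimality conditions in matrix approximation.

## 1. INTRODUCTION

Let $1\le p,q\le\infty$, let primes denote conjugate exponents, and give the real $m\times n$ matrices the norm

$$\|A\|=\max_{\|v\|_p=1}\|Av\|_q .$$

For $A\ne0$, the set of norming pairs is

$$\Phi(A)=\{(v,w):\ \|v\|_p=\|w\|_{q'}=1,\ w^TAv=\|A\|\}.$$

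Watson [16, Theorem 4] proved that the subdifferential of the norm is

$$\partial\|A\|=\operatorname{conv}\{wv^T:(v,w)\in\Phi(A)\}. \tag{1.1}$$

His formula for orthogonally invariant norms also contains a convex hull, but there it can be omitted (see Lewis [8]). The question considered here is how far the convex combinations in (1.1) can be shortened.

The *length* of $G\in\partial\|A\|$ will mean the least number of terms in such a combination equal to $G$. Let $N_{p,q}(m,n)$ be the greatest length which occurs as $A$ and $G$ vary. Transposition gives $N_{p,q}(m,n)=N_{q',p'}(n,m)$, so the bounds will be stated for $m\ge n$.

Call $(p,q)$ *exceptional* if $p=1$, or $q=\infty$, or $p=q=2$. In these cases $N_{p,q}(n,n)=n$. For every other pair put

$$D=\begin{cases} mn, & p\ne2,\ q\ne2,\\ mn-n(n-1)/2, & p=2,\ q\neq 2,\\ n(n+1)/2, & p\neq 2,\ q=2.\end{cases}$$

The main result is that for each $\delta>0$ there is a constant $C=C(p,q,\delta)$ such that

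$$D-Cm^{5/3+\delta}\le N_{p,q}(m,n)\le D,\qquad m\ge n. \tag{1.2}$$

This fixes the leading term whenever $m/n$ is bounded. The upper bound is elementary, and is given in Section 2 with an account of earlier work. The matrices which give the lower bound are obtained by repeatedly bordering a much smaller matrix with a large group of symmetries. The bordering is described in Section 3, the small matrix in Section 4, and the two are combined in Section 5.

## 2. UPPER BOUNDS

Suppose that $G\in\partial\|A\|$ is a convex combination, with positive weights, of matrices $wv^T$ with $\|v\|_p=\|w\|_{q'}=1$. Taking the trace inner product with $A$ shows that all these pairs belong to $\Phi(A)$. Also, every $G$ of dual norm 1 is a subgradient at some $A\ne0$. The length therefore depends only on $G$. It is the length of a shortest faithful nuclear representation, the analogue of the nuclear rank of Friedland and Lim [6].

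The closest earlier work is that of Pełczyński and Tomczak-Jaegermann [13]. They showed that the Carathéodory estimates for this length, and for the number of contact points of the John ellipsoid, are exact when the spaces may be chosen for the purpose. Here the two vector norms are prescribed. For $l_p$ norms, the best general lower bound known to me is the elementary one in Example 1 below, which requires $p>q$.

Lengths also arise in approximation. A matrix $A\ne0$ has least norm in $A+\mathcal M$, where $\mathcal M$ is a subspace of dimension $k$, if and only if some $G\in\partial\|A\|$ is orthogonal to $\mathcal M$. Such a $G$ can be chosen with length at most $k+1$ (Singer [15]). For the spectral norm and $k=1$, one term is enough (Bhatia and Šemrl [3]), but this fails for other operator norms (Li and Schneider [9]; see also [2]). It will be seen that for nonexceptional pairs and large square matrices, $k+1$ terms can be needed for nearly all $k<D$.

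THEOREM 1. *Let $m\ge n$. If $(p,q)$ is not exceptional, then $N_{p,q}(m,n)\le D$. If $p=1$ or $p=q=2$, then $N_{p,q}(m,n)=n$. If $q=\infty$, then $n\le N_{p,q}(m,n)\le m$.*

*Proof.* The matrices $wv^T$ in (1.1) lie in a hyperplane which does not contain 0. By Carathéodory's theorem, the length is at most the dimension of their linear span, and so at most $mn$.

If $q=2$, then $w=Av/\|A\|$, so the span lies in $\{AW:W=W^T\}$, of dimension at most $n(n+1)/2$. If $p=2$, then $v=A^Tw/\|A\|$, so the span lies in $\{WA:W=W^T\}$. This space has dimension $mr-r(r-1)/2$, where $r=\operatorname{rank}A$, and the expression increases with $r\le n$.

If $p=1$, the dual norm of $G$ is the sum of the $l_{q'}$ norms of its columns, so one term for each column suffices. If $q=\infty$, rows can be used instead, and if $p=q=2$, the singular value decomposition gives $n$ terms. Finally, a matrix of rank $n$ needs at least $n$ terms. ∎

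EXAMPLE 1. Let $p>q$ and $A=I_n$. By the case of equality in Hölder's inequality, the norming pairs are $(n^{-1/p}\omega,\,n^{-1/q'}\omega)$ with $\omega\in\{\pm1\}^n$. Thus $\partial\|A\|$ is a multiple of the cut polytope $\operatorname{conv}\{\omega\omega^T\}$, which has dimension $n(n-1)/2$. Almost all of its points have length $n(n-1)/2+1$. For $p<q$, on the other hand, the identity has only $2n$ norming pairs.

## 3. MATRICES WITH SIGN SYMMETRIES

In this section and the next, $(p,q)$ is not exceptional, and $m,n$ are arbitrary. The pair $(q',p')$ is then not exceptional either, so every statement about rows has a counterpart for columns.

Let $\Gamma=\mathbb F_2^d$, with characters $\chi_a(g)=(-1)^{a\cdot g}$, $a\in\Gamma$. A matrix $A$ is *equivariant* if $\Gamma$ acts on its domain and range by signed permutation matrices, with $A(gv)=g(Av)$. In that case $\Phi(A)$ is invariant under $(v,w)\mapsto(gv,gw)$. A vector $y$ has *type* $a$ if $gy=\chi_a(g)y$ for all $g$, and then $y^T(gv)=\chi_a(g)\,y^Tv$.

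Let $S,T\subset\Gamma$. The pair $(S,T)$ is *attainable in size* $m\times n$ if the following holds for every $\epsilon>0$. There are a nonzero equivariant $m\times n$ matrix $A$, vectors $y_a\in\mathbb R^n$ of type $a$ for $a\in S$, and vectors $z_b\in\mathbb R^m$ of type $b$ for $b\in T$, such that each $(v,w)\in\Phi(A)$ satisfies, for some $g\in\Gamma$,

$$|y_a^Tv-\chi_a(g)|<\epsilon\quad(a\in S),\qquad |z_b^Tw-\chi_b(g)|<\epsilon\quad(b\in T). \tag{3.1}$$

By the invariance of $\Phi(A)$, every $g$ then occurs for some norming pair. Attainability is preserved when zero rows or columns are appended.

THEOREM 2. *Let $(S,T)$ be attainable in size $m\times n$, with $S\cap T\ne\emptyset$, and let $0\le k<|S+T|$. Then there are an $m\times n$ matrix $A\neq0$ and a subspace $\mathcal M$ of dimension $k$ such that $\partial\|A\|$ contains a matrix orthogonal to $\mathcal M$, and every such matrix has length at least $k+1$. In particular,*

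$$N_{p,q}(m,n)\ge|S+T|.$$

*Proof.* Choose $\Sigma\subset S+T$ with $0\in\Sigma$ and $|\Sigma|=k+1$. The vectors

$$E_g=(\chi_c(g))_{c\in\Sigma},\qquad g\in\Gamma,$$

span $\mathbb R^\Sigma$, because characters are linearly independent. The cone which they generate has interior points, and so is not covered by finitely many proper subspaces. Hence some convex combination $P=\sum_g\lambda_gE_g$ lies outside every subspace spanned by at most $k$ of the $E_g$. Let $\Delta>0$ be its distance, in the maximum norm, from the union of these subspaces.

Take $A,y_a,z_b$ as in (3.1), with $\epsilon<1$ small. For each $c\in\Sigma$ fix a representation $c=a+b$ with $a\in S$, $b\in T$, and define

$$(\Lambda G)_c=z_b^TGy_a .$$

If $(v,w)$ and $g$ satisfy (3.1), then $\|\Lambda(wv^T)-E_g\|_\infty\le3\epsilon$. Since every $g$ occurs, $\Lambda$ maps onto $\mathbb R^\Sigma$ for small $\epsilon$, and there is $G_0\in\partial\|A\|$ with $\|\Lambda G_0-P\|_\infty\le3\epsilon$. Let $\mathcal M$ be the image under the adjoint of $\Lambda$ of the orthogonal complement of $\Lambda G_0$. It has dimension $k$, and $G_0$ is orthogonal to it.

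Now let $G\in\partial\|A\|$ be orthogonal to $\mathcal M$, so that $\Lambda G=\alpha\Lambda G_0$ for a scalar $\alpha$. The components of $\Lambda G$ and $\Lambda G_0$ with index 0 are both within $3\epsilon$ of 1. Thus $\alpha=1+O(\epsilon)$ and $\|\Lambda G-P\|_\infty=O(\epsilon)$, with absolute constants. If $G$ had length at most $k$, then $\Lambda G$ would be within $3\epsilon$ of the span of at most $k$ of the $E_g$. This would give $\Delta=O(\epsilon)$, which is false for small $\epsilon$. ∎

The sets $S$ and $T$ will be enlarged by means of the function

$$\psi(t)=|t|^{q-1}\operatorname{sgn}t,$$

applied componentwise. For $(v,w)\in\Phi(A)$, equality in Hölder's inequality gives

$$w_i=\psi\big((Av)_i/\|A\|\big)\qquad\text{whenever }(Av)_i\ne0. \tag{3.2}$$

This includes the case $q=1$.

LEMMA 1. *Let $(S,T)$ be attainable in size $m\times n$, and let $K$ be a coset of a subspace of $\Gamma$. Suppose that*

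$$f=\sum_{a\in S\cap K}c_a\chi_a$$

*has no zeros on $\Gamma$. Then $\psi(f)$ is a linear combination of the $\chi_b$, $b\in K$. If $T'$ is the set of $b$ with nonzero coefficient, then $(S,T\cup T')$ is attainable in size $(m+|K|)\times n$.*

*Proof.* Write $K=a_0+U$. The characters $\chi_b$, $b\in K$, form a basis of the space of functions $\phi$ on $\Gamma$ satisfying

$$\phi(h+h')=\chi_{a_0}(h')\phi(h),\qquad h\in\Gamma,\ h'\in U^\perp .$$

This space contains $\psi(f)$, since $\psi$ is odd. Identify it with $\mathbb R^{|K|}$ by recording the values at one point of each coset of $U^\perp$. The translations $(g\phi)(h)=\phi(h+g)$ then act as signed permutations, and $\chi_b$ has type $b$. In particular the $\chi_b$ are mutually orthogonal.

Take $A,y_a,z_b$ satisfying (3.1) with tolerance $\epsilon'$, and for $\tau>0$ define

$$Lv=\sum_{a\in S\cap K}c_a(y_a^Tv)\chi_a,\qquad A_\tau=\begin{pmatrix}A\\ \tau L\end{pmatrix}.$$

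These matrices are equivariant. Let $(v,(w,\tilde w))\in\Phi(A_\tau)$. As $\tau\to0$, every limit point of $(v,w)$ belongs to $\Phi(A)$. By compactness, when $\tau$ is small enough each such $(v,w)$ satisfies (3.1) with tolerance $2\epsilon'$, for some $g$. Then

$$\|Lv-gf\|_\infty\le2\epsilon'\sum_a|c_a| .$$

For small $\epsilon'$ the vector $Lv$ has no zero component, and (3.2) gives

$$\tilde w=\rho\,\psi(Lv),\qquad \rho=(\tau/\|A_\tau\|)^{q-1}.$$

Moreover $\psi(Lv)$ approaches $\psi(gf)=g\psi(f)$ as $\epsilon'\to0$, at a rate depending only on $f$ and $q$.

Extend the old vectors $z_b$ by zeros, and for $b\in T'\setminus T$ put

$$z_b=\frac{(0,\chi_b)}{\rho\,\chi_b^T\psi(f)} .$$

Since $\chi_b^Tg\psi(f)=\chi_b(g)\,\chi_b^T\psi(f)$, the inequalities (3.1) hold for $A_\tau$ with any prescribed tolerance, provided that $\epsilon'$ and then $\tau$ are chosen small enough. ∎

LEMMA 2. *An attainable pair $(S,T)$ remains attainable after any of the following changes, or their counterparts for columns.*

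(i) *An element of $S$ is adjoined to $T$, at the cost of one row.*

(ii) *If $q\ne2$ and $S$ contains the cosets $a_0+U_1$ and $a_0+U_2$, where $U_1\cap U_2=\{0\}$, then $K=a_0+U_1+U_2$ is adjoined to $T$, at the cost of at most $|K|+|U_1|+|U_2|$ rows.*

(iii) *If $S\cap T$ contains a basis of $\Gamma$, then a sum of an odd number of distinct elements of that basis is adjoined to both $S$ and $T$, at the cost of at most $4d$ rows and $4d$ columns.*

*Proof.* For (i), apply Lemma 1 with $K=\{a\}$ and $f=\chi_a$.

For (ii), let $f_i=|U_i|^{-1}\sum_{a\in U_i}\chi_a$, which is the indicator function of $U_i^\perp$, and take

$$f=\chi_{a_0}(2f_1+2f_2-1).$$

The expression in parentheses takes values in $\{-1,1,3\}$, so

$$\psi(f)=f+(3^{q-1}-3)\chi_{a_0}f_1f_2=f+\frac{3^{q-1}-3}{|K|}\sum_{b\in K}\chi_b .$$

As $q\neq2$, Lemma 1 supplies every element of $K$ outside the two given cosets. The others are supplied by (i).

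For (iii), suppose that $q\ne2$; otherwise $p\ne2$, and rows and columns are interchanged. If $a,a',a''\in S$ are distinct, apply (ii) with $a_0=a$, $U_1=\{0,a+a'\}$ and $U_2=\{0,a+a''\}$. This adjoins $a+a'+a''$ to $T$ using at most eight rows, and one column adjoins it to $S$. Fewer than $d/2$ such steps produce the required sum. ∎

## 4. A SMALL MATRIX WITH MANY NORMING PAIRS

To start the process, a matrix is needed whose norming pairs distinguish all $2^d$ elements of $\Gamma$, but whose order is much less than $2^{d/2}$. For $p>q$ the identity will do. For $p\le q$ the matrix will be factored through a Euclidean space, a device also used to transfer hardness results between operator norms in [4].

For a random variable $Y$, write $\|Y\|_\kappa=(\mathbb E|Y|^\kappa)^{1/\kappa}$. The hypercontractive inequality

$$\|1+x\omega\|_\kappa^2\le1+(\kappa-1)x^2,\qquad \kappa\ge2,\ x\in\mathbb R, \tag{4.1}$$

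holds when $\omega$ is a random sign (Bonami [5]) or a standard normal variable (Nelson [11]). Let $\xi$ take the values $\pm\sqrt3$ with probability $1/6$ each, and 0 with probability $2/3$. This is the three point Gauss–Hermite distribution, whose sparsity was exploited by Achlioptas [1]. Here its zeros will keep the orbits of rows small.

LEMMA 3. *If $\kappa>2$, then $\|\xi\|_\kappa^2<\kappa-1$, and*

$$\|1+x\xi\|_\kappa^2<1+(\kappa-1)x^2,\qquad x\ne0 .$$

*Proof.* By convexity,

$$\|\xi\|_\kappa^2=3^{1-2/\kappa}\le1+2(1-2/\kappa)<\kappa-1 .$$

Suppose that $\kappa>6$. Then $\phi(y)=|1+xy|^\kappa$ has a continuous nonnegative sixth derivative. Its Hermite interpolant $Q$ of degree at most 5, with double nodes $0,\pm\sqrt3$, therefore satisfies $Q\le\phi$, and $Q\ne\phi$. A standard normal variable $\omega$ has the same first five moments as $\xi$. Hence

$$\mathbb E\phi(\xi)=\mathbb EQ(\xi)=\mathbb EQ(\omega)<\mathbb E\phi(\omega),$$

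and (4.1) applies.

Now let $2<\kappa\le6$, and let $\omega$ be a random sign. Put $t=\sqrt3x$, $j=\kappa/2-1$ and $\alpha=(2j+1)/3$. The assertion becomes

$$\tfrac23+\tfrac13\mathbb E|1+t\omega|^\kappa<(1+\alpha t^2)^{\kappa/2},\qquad t\neq0 .$$

Both sides are even, twice continuously differentiable, and equal to 1 at $t=0$. On comparing second derivatives, it is enough to prove

$$\mathbb E|1+t\omega|^{2j}<(1+\alpha t^2)^j(1+2j\alpha y),\qquad y=\frac{t^2}{1+\alpha t^2}\in(0,1/\alpha).$$

The left side is at most $(1+\beta t^2)^j$, where $\beta=\max(1,2j-1)$. This follows from Jensen's inequality if $j\le1$, and from (4.1) otherwise. It remains to show that

$$(1+(\beta-\alpha)y)^j<1+2j\alpha y .$$

If $j\le1$, the left side is at most $1+j(1-\alpha)y$, and $1-\alpha<2\alpha$. If $1<j\le2$, the left side is convex in $y$, and the two sides agree at $y=0$. At $y=1/\alpha$ they satisfy $(\beta/\alpha)^j\le(9/5)^j<1+2j$, which completes the proof. ∎

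LEMMA 4. *Let $\kappa>2$. There is $c>0$ such that, for every sufficiently small $\eta>0$, there are $\sigma>0$ and $\lambda\ge1+c\eta^4$ with $\sigma\|\xi\|_\kappa\le1$ and*

$$\|x_0+\sigma x_1\xi\|_\kappa\le\lambda(x_0^2+x_1^2)^{1/2},\qquad x_0,x_1\in\mathbb R, \tag{4.2}$$

*equality holding at $(x_0,x_1)=(1,\eta)$.*

*Proof.* The function $\varphi(z)=\|1+\sqrt z\,\xi\|_\kappa^2$ is analytic near 0, and the binomial series gives

$$\varphi(z)=1+(\kappa-1)z-\tfrac12(\kappa-1)(\kappa-2)z^2+O(z^3).$$

It is therefore concave on some interval $[0,z_1]$ with $z_1>0$. Since $\varphi(z)/z\to\|\xi\|_\kappa^2$ as $z\to\infty$, Lemma 3 gives

$$\sup_{z\ge z_1}\frac{\varphi(z)-1}{z}<\kappa-1 .$$

For small $z_0>0$, the tangent to $\varphi$ at $z_0$ has intercept at least 1 and slope close to $\kappa-1$. It thus lies above $\varphi$ on all of $[0,\infty)$. Write this tangent as $\lambda^2(1+z/\sigma^2)$. Then (4.2) holds, with equality at $(1,\eta)$, where $\eta^2=z_0/\sigma^2$. As $z_0\to0$,

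$$\lambda^2=1+\tfrac12(\kappa-1)(\kappa-2)z_0^2+O(z_0^3),\qquad \sigma^2\to\frac1{\kappa-1}.$$

Since $\eta$ depends continuously on $z_0$, it takes all small positive values. The stated bounds follow from these limits and Lemma 3. ∎

Let $s=d-1$, and let $e_0,\dots,e_s$ be the standard basis of $\Gamma$. Consider vectors $x=(x_I)$ indexed by the subsets of $\{1,\dots,s\}$, and let $\Gamma$ act on them by

$$(gx)_I=\chi_{a_I}(g)x_I,\qquad a_I=e_0+\sum_{i\in I}e_i .$$

Let $H$ be the coordinate subspace corresponding to $|I|\le2$. Put $\eta=s^{-2}$, and define the Euclidean unit vector $x^*$ by

$$x^*_I=(1+\eta^2)^{-s/2}\eta^{|I|}.$$

Let $u$ be its projection on $H$, normalized so that $\|u\|_2=1$. The sum of $(x_I^*)^2$ over $|I|\ge3$ is the probability of at least three successes in $s$ trials, each with success probability less than $\eta^2$. Consequently

$$u^Tx^*\ge1-s^3\eta^6=1-s^{-9}. \tag{4.3}$$

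In the rest of this section, constants may depend on the exponents, but not on $s$.

LEMMA 5. *Let $1<\kappa<\infty$, and let $s$ be large. There is an equivariant matrix $B_\kappa$ with domain $H$ and at most $2^{s/3+o(s)}$ rows such that*

$$\|B_\kappa x\|_\kappa\le(1+O(s^{-9}))\|x\|_2\quad(x\in H),\qquad \|B_\kappa u\|_\kappa\ge1-O(s^{-9}). \tag{4.4}$$

*If $\kappa>2$, there is also a constant $c>0$ such that*

$$\|B_\kappa x\|_\kappa\le(1-cs^{-8})\|x\|_2 \tag{4.5}$$

*whenever $x\in H$ and, for some $i$,*

$$x_Ix_{I\cup\{i\}}=0\quad\text{for all }I\not\ni i. \tag{4.6}$$

*Proof.* For $\kappa\le2$, take $B_\kappa=\operatorname{diag}(u_I^{2/\kappa-1})$. Hölder's inequality gives $\|B_\kappa x\|_\kappa\le\|x\|_2$, with equality at $u$.

Let $\kappa>2$, and take $\sigma,\lambda$ from Lemma 4 with $\eta=s^{-2}$. With $\xi_1,\dots,\xi_s$ independent copies of $\xi$, define

$$F_x=\sum_Ix_I\sigma^{|I|}\prod_{i\in I}\xi_i .$$

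For a given $i$, write $F_x=F_{x'}+\sigma\xi_iF_{x''}$, where $x'_I=x_I$ and $x''_I=x_{I\cup\{i\}}$ for $I\not\ni i$. By (4.2) and Minkowski's inequality,

$$\|F_x\|_\kappa^2\le\lambda^2\|F_{x'}^2+F_{x''}^2\|_{\kappa/2}\le\lambda^2\big(\|F_{x'}\|_\kappa^2+\|F_{x''}\|_\kappa^2\big).$$

Induction on the number of variables, as in the usual tensorization of (4.1), gives

$$\|F_x\|_\kappa\le\lambda^s\|x\|_2 . \tag{4.7}$$

Equality holds at $x^*$, since $F_{x^*}$ is a multiple of $\prod_i(1+\sigma\eta\xi_i)$. Any subgradient of $x\mapsto\|F_x\|_\kappa$ at $x^*$ has Euclidean norm at most $\lambda^s$ and inner product $\lambda^s$ with $x^*$, and so equals $\lambda^sx^*$. Hence, by (4.3),

$$\|F_u\|_\kappa\ge\lambda^su^Tx^*\ge\lambda^s(1-s^{-9}). \tag{4.8}$$

If (4.6) holds, then $x'$ and $x''$ are orthogonal. Conditioning on $\xi_i$ and using (4.7) in the other $s-1$ variables gives

$$\|F_x\|_\kappa^2\le\lambda^{2(s-1)}\Big\|\,\|x'\|_2^2+\sigma^2\xi_i^2\|x''\|_2^2\,\Big\|_{\kappa/2}\le\lambda^{2(s-1)}\|x\|_2^2, \tag{4.9}$$

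because $\sigma\|\xi\|_\kappa\le1$.

The probability space is now reduced by sampling, as in Schechtman [14]. Only the supports are sampled, and all sign patterns are retained. Let $J=\{i:\xi_i\ne0\}$ and

$$\phi_J(x)=\mathbb E\big(|F_x|^\kappa\mid J\big).$$

On the unit ball of $H$ we have $|F_x|\le3s$, so the functions $\phi_J$ have values and Lipschitz constants $O(s^\kappa)$ there. Take $R=\lceil s^{2\kappa+21}\rceil$ independent copies $J_1,\dots,J_R$ of $J$.

Hoeffding's inequality [7] states that the mean of $R$ independent variables in $[0,M]$ differs from its expectation by more than $\alpha$ with probability at most $2\exp(-2R\alpha^2/M^2)$. At any one point of the ball, an error greater than $s^{-9}/2$ in the mean of the $\phi_{J_l}$ therefore has probability at most $2\exp(-c's^3)$, with $c'>0$. The ball has a net of mesh $s^{-\kappa-10}$ with $\exp(O(s^2\log s))$ points. Thus, with probability tending to 1,

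$$\Big|\frac1R\sum_{l=1}^R\phi_{J_l}(x)-\|F_x\|_\kappa^\kappa\Big|\le s^{-9}\|x\|_2^\kappa\qquad\text{for all }x\in H. \tag{4.10}$$

The same inequality of Hoeffding shows that, with probability tending to 1, all the $J_l$ have at most $s/3+s^{2/3}$ elements. Fix a sample with both properties.

For each $l$ and each $\omega\in\{\pm1\}^{J_l}$, let $B_\kappa x$ have the component

$$\lambda^{-s}\big(R\,2^{|J_l|}\big)^{-1/\kappa}F_x ,$$

evaluated at $\xi_i=\sqrt3\,\omega_i$ for $i\in J_l$ and $\xi_i=0$ otherwise. There are at most $2^{s/3+o(s)}$ components. Replacing $x$ by $gx$ multiplies each $\omega_i$ by $(-1)^{g_i}$ and the result by $(-1)^{g_0}$, so $B_\kappa$ is equivariant. Finally,

$$\|B_\kappa x\|_\kappa^\kappa=\lambda^{-s\kappa}R^{-1}\sum_l\phi_{J_l}(x).$$

As $\lambda-1$ is at least a constant multiple of $s^{-8}$, the estimates (4.7)–(4.10) give (4.4) and (4.5). ∎

THEOREM 3. *For every basis $S_0$ of $\Gamma=\mathbb F_2^d$, the pair $(S_0,S_0)$ is attainable with at most $2^{d/3+o(d)}$ rows and columns, as $d\to\infty$.*

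*Proof.* Composing the actions with an automorphism of $\Gamma$ changes one basis of types into any other. By Lemma 2(i), it is therefore enough to attain $(S_0,\emptyset)$ or $(\emptyset,S_0)$ for one basis. Observe also that every pattern of signs indexed by a basis has the form $(\chi_a(g))_{a\in S_0}$.

If $p>q$, take $A=I_d$ with the diagonal action of $\Gamma$. By Example 1, the vectors $y_a$ can be taken as $d^{1/p}$ times the coordinate vectors.

If $p\le q$, then $1<p\le q<\infty$, and at least one of $q,p'$ exceeds 2. After transposing if necessary, assume that $q>2$. Define the equivariant matrix

$$A_0=B_qB_{p'}^T .$$

By (4.4) and duality, there are $v,w$ with $\|v\|_p=\|w\|_{q'}=1$ such that $x=B_{p'}^Tv$ and $y=B_q^Tw$ have Euclidean norms at most $1+O(s^{-9})$ and inner products with $u$ at least $1-O(s^{-9})$. Then $\|x-u\|_2^2$ and $\|y-u\|_2^2$ are $O(s^{-9})$, and so

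$$\|A_0\|\ge y^Tx=y^Tu+x^Tu-1+(y-u)^T(x-u)\ge1-O(s^{-9}).$$

Now let $v$ be any unit vector at which $A_0$ attains its norm, and put $x=B_{p'}^Tv$. Then

$$\|x\|_2\le1+O(s^{-9}),\qquad\|B_qx\|_q\ge1-O(s^{-9}).$$

For large $s$ this is incompatible with (4.5). Hence for every $i$ there is $I\not\ni i$ with $x_Ix_{I\cup\{i\}}\ne0$. Since $a_I+a_{I\cup\{i\}}=e_i$, the span of $\{a_I:x_I\ne0\}$ contains $e_1,\dots,e_s$. It therefore contains $e_0$ also, and is the whole of $\Gamma$.

It remains to fix the moduli of the $x_I$. Let $X$ be the compact set of vectors $(|x_I|^q)_{|I|\le 2}$ obtained from all such $v$. Its support function is differentiable almost everywhere, so there are weights $\mu_I>0$ for which $\sum_I\mu_It_I$ has a unique maximizer $t^*$ in $X$. The equivariant matrix

$$A_\tau=\begin{pmatrix}A_0\\ \tau\operatorname{diag}(\mu_I^{1/q})B_{p'}^T\end{pmatrix}$$

has only $O(s^2)$ additional rows, and satisfies

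$$\|A_\tau v\|_q^q=\|A_0v\|_q^q+\tau^qh(v),\qquad h(v)=\sum_I\mu_I|(B_{p'}^Tv)_I|^q .$$

Let $A_\tau$ attain its norm at the unit vector $v_\tau$. Comparison with a vector giving $t^*$ shows that $h(v_\tau)\ge\sum_I\mu_It_I^*$, while $\|A_0v_\tau\|_q\to\|A_0\|$ as $\tau\to0$. By compactness and the uniqueness of $t^*$,

$$|(B_{p'}^Tv_\tau)_I|^q\to t_I^*,$$

uniformly over the choice of $v_\tau$.

Choose a basis $S_0$ from $\{a_I:t_I^*>0\}$. For $a_I\in S_0$, let $y_{a_I}$ be column $I$ of $B_{p'}$ divided by $(t_I^*)^{1/q}$. It has type $a_I$, and $|y_{a_I}^Tv_\tau|\to1$. Thus $(S_0,\emptyset)$ is attainable. ∎

## 5. LOWER BOUNDS

By Theorem 2, it remains to choose $S$ and $T$ so that few of their sums coincide. The construction uses the set of pairs $(\beta,\beta^3)$ over a field of characteristic 2, familiar from coding theory (see Lindström [10]).

THEOREM 4. *Let $(p,q)$ be nonexceptional, and let $\delta>0$. There is $C=C(p,q,\delta)$ such that, for all $m\ge n$,*

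$$D-Cm^{5/3+\delta}\le N_{p,q}(m,n)\le D .$$

*Moreover, for every integer $k$ with $0\le k<D-Cm^{5/3+\delta}$, there are an $m\times n$ matrix $A\ne0$ and a subspace $\mathcal M$ of dimension $k$ such that $A$ has least norm in $A+\mathcal M$, and every $G\in\partial\|A\|$ orthogonal to $\mathcal M$ has length at least $k+1$.*

*Proof.* Put $E=\lceil m^{2/3+\delta}\rceil$. By increasing $C$, it may be assumed that $m$ is large and $n>E$. In view of Theorems 1 and 2, it suffices to attain, in size $m\times n$, a pair with $S\cap T\ne\emptyset$ and

$$|S+T|\ge D-O(mE).$$

Let $t$ be the least integer with $8^t\ge m+n$. Let $F$ be the field with $4^t$ elements, and $F_0$ its subfield with $2^t$ elements. Put $d=6t+1$, and identify $\Gamma$ additively with $\mathbb F_2\times F^2\times F_0^2$. For $\beta\in F_0$, define

$$K_\beta=\{(1,x,\beta x,\beta,\beta^3):x\in F\}.$$

This is a coset of a subspace of dimension $2t$.

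If $\beta\ne\gamma$, the map $(x,y)\mapsto(x+y,\beta x+\gamma y)$ is bijective, so

$$|K_\beta+K_\gamma|=16^t .$$

The last two components of any of these sums are

$$\beta+\gamma\quad\text{and}\quad\beta^3+\gamma^3=(\beta+\gamma)^3+(\beta+\gamma)\beta\gamma .$$

They determine the sum and the product of $\beta$ and $\gamma$. Hence the sets $K_\beta+K_\gamma$ belonging to different unordered pairs $\{\beta,\gamma\}$, $\beta\ne\gamma$, are disjoint.

Choose a basis $S_0$ whose elements all have first component 1, and start from the pair $(S_0,S_0)$ of Theorem 3. Every element of every $K_\beta$ is a sum of an odd number of distinct elements of $S_0$. Write

$$K_\beta=a_0+U_1+U_2,\qquad |U_1|=|U_2|=2^t .$$

By Lemma 2(iii), the cosets $a_0+U_1$ and $a_0+U_2$ can be adjoined to both sets using $O(d2^t)$ rows and columns. If $q\ne2$, Lemma 2(ii) then adjoins $K_\beta$ to $T$ using $4^t+O(2^t)$ rows. If $p\ne2$, it can be adjoined to $S$ using that many columns. Once it lies in one set, Lemma 2(i) adjoins it to the other using $4^t$ rows or columns.

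Thus each coset placed in $T$ costs $4^t$ rows, and each coset placed in $S$ costs $4^t$ columns. All the other costs together amount to at most

$$2^{d/3+o(d)}+O(d4^t)=m^{2/3+o(1)}\le E$$

rows and columns. There is room for $\mu$ cosets in $T$ and $\nu$ cosets in $S$, where

$$\mu=\lfloor(m-E)/4^t\rfloor,\qquad \nu=\lfloor(n-E)/4^t\rfloor .$$

Note that $\nu\le\mu$ and $\mu+\nu\le2^t$. There are three cases.

If $p\neq 2$ and $q\ne2$, use different cosets for $S$ and $T$. Then

$$|S+T|\ge\mu\nu\,16^t .$$

If $p=2$, place $\mu$ cosets in $T$, and copy $\nu$ of them to $S$. Then

$$|S+T|\ge\Big(\nu(\mu-\nu)+\tfrac12\nu(\nu-1)\Big)16^t .$$

If $q=2$, place $\nu$ cosets in $S$, and copy them to $T$. Then

$$|S+T|\ge\tfrac12\nu(\nu-1)\,16^t .$$

Since $\mu4^t=m-O(E)$, $\nu4^t=n-O(E)$ and $4^t=O(E)$, the right side is $D-O(mE)$ in each case. ∎

The matrices of dual norm 1 and length at most $k$ form a compact set. The lower bound on the length therefore holds on a nonempty open subset of the dual unit sphere, although symmetries were used to find it.

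EXAMPLE 2. Let $m=n$ and $1<p=q<\infty$. For $p=2$, the subgradients are parametrized by positive semidefinite matrices of trace 1 [16, Example 1], and $n$ terms always suffice. The rank bound of Pataki [12] then shows that optimality with respect to a subspace of dimension $k$ can be certified with $r$ terms, where $r(r+1)/2\le k+1$. For every other fixed $p$, however close to 2,

$$N_{p,p}(n,n)=n^2-O(n^{5/3+\delta}),$$

and the full $k+1$ terms are needed in some approximation problem for every $k<n^2-Cn^{5/3+\delta}$.

EXAMPLE 3. Some restriction on the shape is necessary for $N_{p,q}(m,n)$ to be asymptotic to $D$. If $q$ is an even integer and $(v,w)\in\Phi(A)$, then $w_i=((Av)_i/\|A\|)^{q-1}$. The entries of $wv^T$ are therefore forms of degree $q$ in $v$, and the argument of Theorem 1 gives

$$N_{p,q}(m,n)\le\binom{n+q-1}{q}$$

for every $m$.

The true order of $D-N_{p,q}(n,n)$ is not determined here. In particular, it remains open whether this difference vanishes for large $n$.
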